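# Sampling from Nonsmooth Densities with Unknown Smooth Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from a density proportional to $e^{-f}$ when $f$ is piecewise smooth (PWS) on $k$ regions that cover $\mathbb R^d$ and are *unknown* to the algorithm. If $f$ is $\mu$-strongly convex and $L$-smooth on each region, we reach total variation error $\epsilon$ with $\tilde O(k^{3/2}(L/\mu)\sqrt d)$ evaluations of $f$ and a subgradient. The bound is polylogarithmic in $1/\epsilon$ and does not depend on the size of the gradient jumps. To our knowledge, it is the first bound for this class that has these properties and is sublinear in $d$. The method is a rejection sampler that builds its cutting-plane model on a random low-dimensional slice. We extend the guarantee to weakly convex PWS potentials, given a Poincaré inequality and a warm start. We also show that $\Omega(k/\log k)$ queries are necessary when $2\le k\le d$.

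## 1 Introduction

Kinks make sampling expensive. Consider the task of drawing a point from

$$\pi(dx)\propto e^{-f(x)}\,dx,\qquad x\in\mathbb R^d. \tag{1.1}$$

If $f$ is $L$-smooth and $\mu$-strongly convex, then $\tilde O(\kappa\sqrt d)$ first-order queries suffice, where $\kappa=L/\mu$ [6, 7]. When the gradient of $f$ jumps, the black-box guarantees in the literature either grow polynomially with the size of the jumps or are no longer sublinear in $d$. Without further structure, some loss is unavoidable (Section 5).

For optimization, Zhang and Sra [1] identified a structure that removes the corresponding loss. They assume that the domain is covered by $k$ hidden regions, on each of which $f$ is smooth. Under convexity and quadratic growth, their bundle-level method converges linearly, at a rate that does not involve the gradient jumps. We ask whether the same structure helps with sampling.

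> *Can one sample from a PWS potential with unknown regions, to high accuracy and in sublinearly many queries in the dimension, however sharp its kinks are?*

We show that one can. A simple instance is

$$f(x)=\|x\|^2+\Big|Mx_1-\sum_{i\ge2}\cos x_i\Big| . \tag{1.2}$$

For every $M$, this is the maximum of two functions whose Hessians lie between $I$ and $3I$. For large $M$, the mass of $\pi$ sits in a layer of width about $1/M$ around a curved surface. A sampler must travel along this surface while seeing only values and subgradients.

The analysis in [1] rests on *matching pairs*: among any $k+1$ query points, two share a region, so the cut generated at one approximates $f$ at the other. The error is quadratic in their distance. This suits optimization, where the iterates cluster. Samples in high dimension stay far apart, and cuts generated at them are too inaccurate for efficient rejection sampling.

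### 1.1 Overview of Existing Approaches

Three approaches apply to nonsmooth potentials.

The first treats the nonsmooth part as a general $M$-Lipschitz function. The resulting bounds contain a term of order $M^2/\mu$ or larger [6, 8, 9], so they diverge on (1.2) as $M\to\infty$.

The second assumes that the nonsmooth part is given separately, with an oracle that samples from its Gaussian restrictions [4, 10]. Such an oracle already contains the information about the kinks that we lack.

The third uses only log-concavity. It tolerates arbitrary kinks, but its guarantees are of order $d^2$ value queries even from a warm start [11].

### 1.2 Main Contributions

**i). Sampling with no dependence on the gradient jumps.** Let $f$ be $\mu$-strongly convex and PWS on $\mathbb R^d$, with $k$ regions and constant $L$. We reach total variation error $\epsilon$ in

$$\tilde O\Big(k\,\kappa\sqrt{d\,\min\{k,d\}}\Big)$$

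queries (Theorem 4.1). The accuracy and the initial distance to the minimizer enter polylogarithmically. No Lipschitz constant enters, even through a logarithm. For fixed $k$, this is the bound proved in [6, 7] for smooth potentials.

**ii). A bundle on a random slice.** The sampler learns a subspace of dimension at most $k$ that contains the steep directions it has met. It builds a cutting-plane model on a random translate of that subspace, where query points do cluster. We show that this model yields an almost exact rejection step in $\mathbb R^d$, *even while some regions remain undiscovered* (Lemmas 3.2 and 3.3). This property gives high accuracy without a search for rare regions.

**iii). Non-convex potentials.** The method also handles weakly convex PWS potentials when $\pi$ satisfies a Poincaré inequality. The cost then has an additional factor, the logarithm of the initial $\chi^2$-divergence (Theorem 4.2).

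**iv). A lower bound.** For $k\le d$, at least $(k-1)/\log_2(2k)$ queries are needed, even with $\kappa=1$ and constant accuracy (Theorem 5.1).

These results concern query complexity, and they require the regions to cover all of $\mathbb R^d$. We do not prove that the upper bound is optimal. The exponent of $k$ is $3/2$ in the upper bound and $1$ in the lower bound. We also do not reach the subpolynomial dependence on $d$ recently obtained for smooth potentials [15].

**Organization of the Paper.** Section 2 defines the function class and recalls the proximal sampler. Section 3 contains the new algorithm and its analysis at a fixed scale. Section 4 derives the main theorems, and Section 5 proves the lower bound. Two standard lemmas are proved in the appendix.

### 1.3 Related Literature

**Piecewise Smooth Optimization.** The function class and the matching-pair argument are due to Zhang and Sra [1], who obtain the bound $O(k^2\kappa\log(1/\epsilon))$. Lin and Zhang improve it to $O(k\sqrt\kappa\log(1/\epsilon))$ [2] and extend the argument to proximal bundle methods [3]. Our centering routine (Lemma 4.1) is a variant of their null-step analysis.

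**Proximal Sampling.** The proximal sampler was introduced by Lee, Shen and Tian [4] and analyzed under functional inequalities in [5]. Liang and Chen [9] use a bundle method to locate the modes of its conditional distributions. Gopi, Lee and Liu [8] and Fan, Yuan and Chen [6] implement its steps by comparing the potential at two independent Gaussian points. We use that comparison in the directions orthogonal to the learned subspace. For $C^2$ potentials with Hessian between $I$ and $2I$ and a known minimizer, $d^{o(1)}$ queries are now known to suffice at constant accuracy [15]; see [16] for extensions beyond log-concavity.

**Adaptive Envelopes and Subspaces.** Refining a rejection envelope by tangents is the one-dimensional method of Gilks and Wild [12]. Gradient-based subspaces are used to approximate Bayesian posteriors in [13], and are grown from large gradient residuals for optimization in [14]. Here the subspace only shapes the proposal, and the output approximates the original target.

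### 1.4 Notation and Assumptions

**Notation**

- $l_f(x;y):=f(y)+\langle f'(y),x-y\rangle$ is the cut generated at $y$.
- $P_V$ is the orthogonal projection onto a subspace $V$, and $n:=\min\{k,d\}$.
- $\mathrm{TV}$ is total variation distance. Constants denoted by $C$ or $O(1)$ are absolute, and $\tilde O$ hides polylogarithmic factors.

**Assumptions**

- A query at $x$ returns $f(x)$ and a vector $f'(x)$ that depends measurably on $x$. For convex $f$, this vector is a subgradient.
- We call $f$ *$L$-weakly convex* if $f+\frac L2\|\cdot\|^2$ is convex. In that case, $f'(x)+Lx$ is a subgradient of the latter function.
- The numerical parameters in each theorem are known to the algorithm. The regions, and the region containing a query point, are not.
- Only queries are counted. In particular, we allow exact draws from a Gaussian density multiplied by $e^{-\theta}$, where $\theta$ is an explicit maximum of affine functions.

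## 2 The Warm-Up: Reducing to a Small Scale

### 2.1 The Problem Setup

We use the definition of [1], including their additive tolerance.

**Definition 2.1 (Piecewise Smoothness).** A function $f:\mathbb R^d\to\mathbb R$ is *$(k,L,\delta)$-PWS* if there are sets $X_1,\dots,X_k$ covering $\mathbb R^d$ such that

$$f(x)-l_f(x;y)\le \frac L2\|x-y\|^2+\delta\qquad\text{whenever }x,y\text{ lie in a common }X_i. \tag{2.1}$$

Two such points form a *matching pair*.

The regions may be non-convex or disconnected. A maximum of $k$ functions with $L$-Lipschitz gradients is $(k,L,0)$-PWS when the oracle returns the gradient of an active function.

All our upper bounds allow $\delta=1$. They therefore also cover the sum of a $(k,L,0)$-PWS function and an arbitrary convex $M_0$-Lipschitz function. This sum is $(k,L+2M_0^2,1)$-PWS, because $2M_0s\le M_0^2s^2+1$.

### 2.2 The Proximal Sampler

For a target proportional to $e^{-F}$ and a step $\eta>0$, the proximal sampler [4] iterates

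$$y^t\sim N(x^t,\eta I),\qquad x^{t+1}\sim \nu_{y^t},\qquad \nu_y(dx)\propto \exp\Big(-F(x)-\frac{\|x-y\|^2}{2\eta}\Big)dx . \tag{2.2}$$

We call (2.2) the *exact chain*. The target is stationary for it. We need two standard facts, the second in the spirit of [4, 5]. Both are proved in the appendix.

**Lemma 2.1 (Concentration of the Potential).** *Let $\Theta$ be $\beta$-strongly convex on $\mathbb R^m$ with minimizer $v^*$, and let $v$ have density proportional to $e^{-\Theta}$. For every $\Lambda>0$, with probability at least $1-e^{-\Lambda}$,*

$$\frac\beta2\|v-v^*\|^2\le \Theta(v)-\Theta(v^*)\le 2(m+\Lambda).$$

*Moreover, $\mathbb E\|v-v^*\|^2\le4m/\beta$.*

**Lemma 2.2 (Mixing).** *Let $\pi_F\propto e^{-F}$, and let $(x^t)$ be the exact chain.*

*a) If $F$ is $\beta$-strongly convex, then $(x^t)$ can be coupled with a stationary copy $(\tilde x^t)$ so that $\|x^t-\tilde x^t\|\le(1+\beta\eta)^{-t}\|x^0-\tilde x^0\|$ almost surely. Moreover,*

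$$\mathrm{TV}(x^{t+1},\pi_F)\le(1+\beta\eta)^{-t}\,\mathbb E\|x^0-\tilde x^0\|/\sqrt\eta .$$

*b) If $\pi_F$ satisfies the Poincaré inequality $\alpha\operatorname{Var}\phi\le\mathbb E\|\nabla\phi\|^2$ for all smooth $\phi$, then*

$$\chi^2(x^t\,\|\,\pi_F)\le(1+\alpha\eta)^{-2t}\chi^2(x^0\,\|\,\pi_F).$$

The number of steps is proportional to $1/\eta$, so we want to sample $\nu_y$ for as large a step as possible. The direct approach is rejection sampling from a cutting-plane model. However, two draws from $\nu_y$ are typically about $\sqrt{\eta d}$ apart. Even for a matching pair, (2.1) then allows an error of order $L\eta d$. Keeping this error bounded forces $\eta\lesssim1/(Ld)$, and hence about $\kappa d$ steps. The next section overcomes this restriction.

## 3 Sampling at a Fixed Scale

### 3.1 The Problem Setup

Fix an integer $\Lambda\ge1$, which controls the error probabilities, and set

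$$r=16\sqrt{n(d+\Lambda)},\qquad \tau=\frac1{4\sqrt\Lambda},\qquad \ell=\frac{\tau}{100r}, \tag{3.1}$$

$$T=(n+1)\Lambda+1,\qquad N=(2k+1)(T+n)+500(T+\Lambda).$$

Throughout this section we assume that

$$h\text{ is convex and }(k,\ell,1)\text{-PWS},\qquad h\ge0,\qquad h(0)\le4. \tag{3.2}$$

The goal is to sample from

$$\pi_h(dx)\propto\exp\Big(-h(x)-\frac{\|x\|^2}{2(n+1)}\Big)dx .$$

Section 4 reduces (1.1) to this problem.

We simulate the exact chain for $\pi_h$ with step $(n+1)/n$. Completing the square, one step from $x^t$ takes the form

$$c=\frac{n}{n+1}x^t+\sqrt{\frac n{n+1}}\,\xi,\quad \xi\sim N(0,I),\qquad x^{t+1}\sim\nu^c\propto e^{-h}\gamma,\quad \gamma:=N(c,I). \tag{3.3}$$

For a subspace $V$ with $U=V^\perp$, we write $\gamma=\gamma_U\otimes\gamma_V$. The factors are Gaussians with identity covariance on $U$ and $V$, centered at $P_Uc$ and $P_Vc$.

### 3.2 The Algorithm and the Key Idea

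**Algorithm 3.1: The Subspace Bundle (SB) Sampler**

1. Set $x^0=0$, $V=\{0\}$ and $t=0$.
2. *(Step.)* If $t=T$, return $x^T$. Otherwise draw $c$ as in (3.3). If $\|c\|>r$, return $0$.
3. *(Phase.)* Set $U=V^\perp$, draw $z\sim\gamma_U$, and initialize the model $\theta\equiv0$ on $V$.
4. *(Trial.)* If $N$ trials have been made in total, return $0$. Otherwise draw independently $u\sim\gamma_U$ and $v$ from the law proportional to $e^{-\theta}\gamma_V$. Query $h$ at $u+v$ and $z+v$.
5. *(Accept.)* With probability $\min\{1,e^{\theta(v)-h(u+v)-1}\}$, set $x^{t+1}=u+v$, increase $t$, and go to Line 2.
6. *(Probe.)* If $b:=P_Uh'(p)$ has norm greater than $\tau$ for some $p\in\{u+v,z+v\}$, query $h$ at $q=p+rb/\|b\|$. Replace $V$ by $V+\operatorname{span}\{h'(q)\}$ and go to Line 3.
7. *(Cut.)* Replace $\theta$ by $\max\{\theta,\ l_h(z+\cdot\,;z+v)\}$ and go to Line 4.

The subspace $V$ is kept from one step to the next. The point $z$ and the model $\theta$ last for one phase.

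Within a phase, all cuts are generated on the slice $z+V$. These points share their $U$-component, so the noise in the remaining coordinates does not separate them. Matching pairs on the slice therefore soon give an accurate model.

The proposal $u+v$ lies on a different slice. If $h$ has a small slope along $U$, Gaussian concentration shows that the two slices carry nearly the same function. If the algorithm sees a large slope along $U$, it probes far away in that direction. A second matching-pair argument shows that no two probes lie in the same region.

**Theorem 3.1.** *Under (3.2), Algorithm 3.1 makes at most $3N=O(kn\Lambda)$ queries. Its output is within $C(r+N^2)e^{-\Lambda}$ of $\pi_h$ in total variation.*

The query bound holds because each trial makes at most three queries. The accuracy bound is proved in the next subsection.

### 3.3 The Detailed Analysis

The slope of $h$ along $U$ can be arbitrarily large in regions that have not been visited. We therefore compare slices through an auxiliary function, which the algorithm never evaluates:

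$$\psi(x):=\inf_{w\in U}\{h(x+w)+\tau\|w\|\}.$$

**Lemma 3.1 (The Lipschitz Envelope).** *We have $0\le\psi\le h$, and $\psi$ is $\tau$-Lipschitz along $U$. If $\|P_Uh'(p)\|\le\tau$, then $l_h(\cdot\,;p)\le\psi$ and $\psi(p)=h(p)$. Consequently, throughout every phase,*

$$\theta(v)\le\psi(z+v)\qquad\text{for all }v\in V. \tag{3.4}$$

*Proof.* The first two claims follow from the definition and the triangle inequality. If $\|P_Uh'(p)\|\le\tau$, then for every $w\in U$,

$$h(x+w)+\tau\|w\|\ge l_h(x;p)+\langle h'(p),w\rangle+\tau\|w\|\ge l_h(x;p).$$

Thus $l_h(\cdot\,;p)\le\psi$, and taking $x=p$ gives $\psi(p)=h(p)$. The model starts at zero, and Line 7 adds only cuts of this kind. ∎

Let $Z(z):=\int e^{-\psi(z+v)}\,d\gamma_V(v)$. We measure how poorly the slice through $z$ represents the other slices by

$$\zeta(z):=\frac1{Z(z)}\iint\big(e^{-\psi(z+v)}+e^{-\psi(u+v)}\big)\,\mathbf 1\{|\psi(u+v)-\psi(z+v)|>1\}\,d\gamma_U(u)\,d\gamma_V(v).$$

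**Lemma 3.2 (A Random Slice Is Representative).** *For fixed $c$ and $V$, and $z\sim\gamma_U$, we have $\mathbb E\,\zeta(z)\le3e^{-\Lambda}$.*

*Proof.* Let $H(v):=\int\psi(u+v)\,d\gamma_U(u)$ and $Z_H:=\int e^{-H}d\gamma_V$. Let $\omega$ be the probability measure $e^{-H}\gamma_V/Z_H$. For fixed $v$ and independent $z,u\sim\gamma_U$, put

$$a=\psi(z+v)-H(v),\qquad a'=\psi(u+v)-H(v).$$

These are independent, centered, $\tau$-Lipschitz functions of standard Gaussian vectors. Gaussian concentration [17, Theorem 5.5] gives $\mathbb Ee^{sa}\le e^{s^2\tau^2/2}$ for every real $s$. Hence $\mathbb P(|a-a'|>1)\le2e^{-1/(4\tau^2)}=2e^{-4\Lambda}$.

By definition, $\zeta(z)=A(z)/D(z)$, where

$$D(z)=\int e^{-a}\,d\omega,\qquad A(z)=\iint(e^{-a}+e^{-a'})\mathbf 1\{|a-a'|>1\}\,d\gamma_U\,d\omega .$$

The measure $\omega$ does not depend on $z$, so Jensen's inequality and Fubini's theorem give

$$\mathbb E\,D(z)^{-2}\le\int\mathbb Ee^{2a}\,d\omega\le e^{2\tau^2}.$$

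Jensen's inequality and the Cauchy–Schwarz inequality give

$$\mathbb E\,A(z)^2\le\sup_v\Big(\mathbb E(e^{-a}+e^{-a'})^4\cdot\mathbb P(|a-a'|>1)\Big)^{1/2}\le\big(32e^{8\tau^2}e^{-4\Lambda}\big)^{1/2}.$$

One more application of Cauchy–Schwarz yields $\mathbb E\zeta(z)\le32^{1/4}e^{3\tau^2}e^{-\Lambda}$. This is at most $3e^{-\Lambda}$, since $\tau\le1/4$. ∎

Each phase draws $z$ after $c$ and $V$ are fixed. There are at most $N$ trials, and they occur in the first $N$ phases. Therefore

$$\mathbb E\sum_{\text{trials}}\zeta(z)\le3N^2e^{-\Lambda}. \tag{3.5}$$

Call a trial *misleading* if $\theta(v)\ge\psi(z+v)-2$ and $\psi(u+v)>\psi(z+v)+1$. The quantity $\zeta$ controls both this event and the bias of a trial, whatever the current model is.

**Lemma 3.3 (One Trial).** *Conditionally on the history before a trial, the following hold.*

*a) For every measurable $\phi:\mathbb R^d\to[0,1]$,*

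$$\mathbb E\big[\phi(u+v)\mathbf 1\{\text{accept}\}\big]\ge\mathbb P(\text{accept})\int\phi\,d\nu^c-\zeta(z).$$

*b) The trial is misleading with probability at most $e^2\zeta(z)$.*

*Proof.* Let $Z_\theta=\int e^{-\theta}d\gamma_V$. By (3.4), $Z_\theta\ge Z(z)$.

*Part a).* With respect to $\gamma$, the accepted point has sub-probability density

$$\min\{e^{-\theta(v)},e^{-h(u+v)-1}\}/Z_\theta .$$

This lies below $e^{-h-1}/Z_\theta$, which is the density of $s\,\nu^c$ for some constant $s$. Hence $s\ge\mathbb P(\text{accept})$.

The two densities differ only where $h(u+v)+1<\theta(v)$. At such points, Lemma 3.1 gives $\psi(u+v)+1<\psi(z+v)$, and the difference is at most $e^{-\psi(u+v)}/Z(z)$. The total missing mass is therefore at most $\zeta(z)$.

*Part b).* On the misleading event, the proposal density $e^{-\theta(v)}/Z_\theta$ is at most $e^2e^{-\psi(z+v)}/Z(z)$. Integrating over the event proves the claim. ∎

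We now count the trials. Write $\Theta(v):=\theta(v)+\frac12\|v-P_Vc\|^2$ for the potential from which $v$ is drawn. Call a run *regular* if:

- every draw of $z$ or $u$ lies within distance $r$ of $P_Uc$;
- every draw of $v$ satisfies $\Theta(v)-\min\Theta\le2(\dim V+\Lambda)$;
- no trial is misleading.

Lemma 2.1, Lemma 3.3(b) and (3.5) give

$$\mathbb P(\text{the run is not regular})\le CN^2e^{-\Lambda}. \tag{3.6}$$

The next two lemmas are deterministic statements about regular runs.

**Lemma 3.4 (Few Probes).** *A regular run makes at most $n$ probes. In particular, $\dim V\le n$.*

*Proof.* We first bound the query points. Since $\|c\|\le r$, we have $\|z\|\le2r$ and $\psi(z)\le h(0)+2\tau r\le4+r/2$. Hence

$$\Theta(0)\le\psi(z)+\tfrac12\|P_Vc\|^2\le r^2. \tag{3.7}$$

As $\theta\ge0$, regularity gives $\frac12\|v-P_Vc\|^2\le r^2+2(d+\Lambda)\le2r^2$. So $u+v$ and $z+v$ have norm at most $4r$, and every probe has norm at most $5r$.

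Suppose that a probe $q=p+rb/\|b\|$ forms a matching pair with an earlier probe $\bar q$. When $q$ is chosen, $h'(\bar q)\in V$ and $b\in U$. Therefore

$$l_h(q;\bar q)=l_h(p;\bar q)\le h(p).$$

On the other hand, convexity gives $h(q)\ge h(p)+r\|b\|>h(p)+\tau r$. Applying (2.1),

$$\tau r<h(q)-l_h(q;\bar q)\le\frac\ell2(10r)^2+1=\frac{\tau r}2+1 .$$

This contradicts $\tau r\ge4$. Thus there are at most $k$ probes.

Finally, monotonicity of subgradients gives $\langle h'(q),b\rangle\ge\langle h'(p),b\rangle=\|b\|^2>0$. Each probe therefore increases $\dim V$ by one, so there are also at most $d$ probes. ∎

Call a trial *promising* if its acceptance probability in Line 5 is at least $e^{-4}$.

**Lemma 3.5 (Few Unpromising Trials).** *In a regular run, each phase has at most $2k+1$ trials that are not promising.*

*Proof.* Every trial of a phase, except possibly the last, reaches Line 7. Number the trials that do so by $1,2,\dots$, and let $\theta_j,\Theta_j,u_j,v_j$ be the model, potential and draws of trial $j$. Put $B=2(n+\Lambda)$. By (3.1),

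$$\ell B\le1/400,\qquad \ell r\le1/400 .$$

Let $\Psi(v)=\psi(z+v)+\frac12\|v-P_Vc\|^2$, and define

$$e_j:=\psi(z+v_j)-\theta_j(v_j),\qquad G_j:=\inf\Psi-\min\Theta_j .$$

The models increase with $j$. By (3.4) and (3.7), the gaps $G_j$ are non-increasing and lie in $[0,r^2]$. Regularity and Lemma 3.4 give $\Theta_j(v_j)\le\min\Theta_j+B$, so

$$G_j\le\Psi(v_j)-\Theta_j(v_j)+B=e_j+B. \tag{3.8}$$

Suppose that $z+v_i$ and $z+v_j$ form a matching pair, with $i<j$. Let $m$ minimize $\Theta_i$. Strong convexity gives $\|v_i-m\|^2\le2B$. Since $\Theta_i\le\Theta_j$, it also gives

$$\|v_j-m\|^2\le2\big(\Theta_j(v_j)-\min\Theta_i\big)\le2(B+G_i).$$

Hence $\|v_j-v_i\|^2\le8B+4G_i$. The cut from trial $i$ belongs to $\theta_j$, so (2.1) yields

$$e_j\le1+4\ell B+2\ell G_i. \tag{3.9}$$

The first $k+1$ trials contain a matching pair. By (3.8) and (3.9), every $i\ge k+1$ therefore satisfies

$$G_i\le B+1+4\ell B+2\ell r^2\le B+r .$$

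Among the trials numbered $k+1$ or higher, all but at most $k$ match an earlier trial in that range. For each of them, (3.9) gives $e_j\le1+6\ell B+2\ell r\le2$.

Such a trial is not misleading, and it did not trigger a probe. Lemma 3.1 then gives

$$h(u_j+v_j)=\psi(u_j+v_j)\le\psi(z+v_j)+1\le\theta_j(v_j)+3,$$

so the trial is promising. The only possible exceptions are the first $k$ trials, $k$ later ones, and the last trial of the phase. ∎

*Proof of Theorem 3.1.*

*Bounding the probability of exhausting the budget.* Let $\mathcal E$ be the event that the algorithm returns in Line 4. A regular run has at most $T+n$ phases. If it exhausts the budget, Lemma 3.5 shows that it contains at least $500(T+\Lambda)$ promising trials, with fewer than $T$ acceptances.

Implement Line 5 by comparing the acceptance probability with a fresh uniform variable. Whether a trial is promising is decided before this variable is drawn. The variables used in promising trials can thus be taken from one i.i.d. sequence. Among its first $500(T+\Lambda)$ terms, the number below $e^{-4}$ is binomial with mean at least $9(T+\Lambda)$. By the Chernoff bound, this number is less than $T$ with probability at most $e^{-\Lambda}$. Together with (3.6), this gives

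$$\mathbb P(\mathcal E)\le CN^2e^{-\Lambda}. \tag{3.10}$$

*The exact chain.* Let $m$ be the mode of $\pi_h$. By (3.2), $\|m\|^2\le8(n+1)$, so $\|m\|\le3r/16$. By Lemma 2.1, a draw from $\pi_h$ has norm at most $6r/16$ except with probability $e^{-\Lambda}$. Its expected norm obeys the same bound.

The coupling in Lemma 2.2(a), started from $x^0=0$, satisfies $\|x^t\|\le\|\tilde x^t\|+\|\tilde x^0\|$. Also, $\|\xi\|\le2r/16$ except with probability $e^{-\Lambda}$. So all $T$ centers of the exact chain have norm at most $r$, except with probability $2Te^{-\Lambda}$.

The contraction factor of this chain is $n/(n+1)$. By Lemma 2.2(a) and the choice of $T$, its final point is within $re^{-\Lambda}$ of $\pi_h$ in total variation.

*Comparing the two chains.* Fix a measurable set $S$. Let $\phi_t(x)$ be the probability that the exact chain, started from $x$ at time $t$, has $\|c\|\le r$ in all remaining steps and ends in $S$. The preceding estimates give

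$$\phi_0(0)\ge\pi_h(S)-(r+2T)e^{-\Lambda}.$$

Let $Y_t=\phi_t(x^t)$ if Algorithm 3.1 produces $x^t$, and let $Y_t=0$ otherwise. By definition,

$$\phi_t(x^t)=\mathbb E\Big[\mathbf 1\{\|c\|\le r\}\int\phi_{t+1}\,d\nu^c\ \Big|\ x^t\Big].$$

Apply Lemma 3.3(a) with $\phi=\phi_{t+1}$ to every trial of step $t$, and sum. The measure $\nu^c$ is the same in all these trials. Exactly one of them accepts, unless the budget runs out. Hence

$$\mathbb EY_{t+1}\ge\mathbb EY_t-\mathbb P(\mathcal E\text{ occurs in step }t)-\mathbb E\sum_{\text{trials of step }t}\zeta(z).$$

Summing over $t$ and using (3.5) and (3.10),

$$\mathbb P(\text{output}\in S)\ge\mathbb EY_T\ge\pi_h(S)-C(r+N^2)e^{-\Lambda}.$$

Since $S$ is arbitrary, the theorem follows. ∎

## 4 Strongly Convex and Weakly Convex Potentials

We return to (1.1). In this section $f$ is $L$-weakly convex and $(k,L,1)$-PWS. We run an outer proximal sampler for $\pi$ and implement each of its steps by Algorithm 3.1. Set

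$$\lambda=\frac{2L}{(n+1)\ell},\qquad \eta=\frac1{\lambda+L}.$$

By (3.1) and $n\le d$,

$$16L\le\lambda\le1/\eta\le CL\Lambda\sqrt{d/n}. \tag{4.1}$$

### 4.1 Centering a Proximal Step

Fix $y$, and let $g=f+\frac L2\|\cdot-y\|^2$. This function is convex and $(k,2L,1)$-PWS. The potential of $\nu_y$ is

$$F_y:=f+\frac{\|\cdot-y\|^2}{2\eta}=g+\frac\lambda2\|\cdot-y\|^2 .$$

Let $p(y)$ denote its minimizer.

**Lemma 4.1 (Centering).** *With $O\big(k\log(2+L\|y-p(y)\|^2)\big)$ queries, one can find a point $\hat x$ and an affine function $a\le g$ such that*

$$g(\hat x)-a(\hat x)\le4,\qquad \nabla a+\lambda(\hat x-y)=0. \tag{4.2}$$

*Proof.* Fix a radius $D$ and put $x_0=y$. For $j\ge1$, let $x_j$ minimize

$$\Theta_j:=\max_{i<j}l_g(\cdot\,;x_i)+\frac\lambda2\|\cdot-y\|^2$$

over the ball of radius $D$ around $y$. Stop when $e_j:=F_y(x_j)-\Theta_j(x_j)\le4$.

Let $G_j$ be the minimum of $F_y$ on the ball minus $\Theta_j(x_j)$. Then $G_j$ is non-increasing and $0\le G_j\le e_j$. For $1\le i<j$, strong convexity gives

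$$\frac\lambda2\|x_j-x_i\|^2\le\Theta_j(x_j)-\Theta_i(x_i)\le G_i .$$

If $x_i$ and $x_j$ form a matching pair, it follows that

$$e_j\le1+L\|x_j-x_i\|^2\le1+\min\{4LD^2,\ G_i/4\}.$$

Every block of $k+1$ iterates contains a matching pair. After $s$ blocks, some $e_j$ is therefore at most $4/3+4^{2-s}LD^2$. So the loop stops within $O(k\log(2+LD^2))$ queries.

If the final point $\hat x$ is interior to the ball, its optimality condition provides a convex combination $a$ of active cuts that satisfies (4.2). Otherwise we repeat with a larger radius.

The final point is interior once $D>\|y-p(y)\|+1/\sqrt L$. Indeed, in that case $F_y(\hat x)-\min F_y\le4$, so $\|\hat x-p(y)\|\le\sqrt{8/\lambda}\le1/\sqrt L$. Start from $LD^2=4$, and square $LD^2$ after each unsuccessful attempt. The query bounds grow geometrically, and their sum has the stated order. ∎

**Proposition 4.1 (One Proximal Step).** *There is a routine that makes $O(kn\Lambda)$ queries for every $y$. Whenever*

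$$\sqrt L\,\|y-p(y)\|\le e^\Lambda, \tag{4.3}$$

*its output is within $C(r+N^2)e^{-\Lambda}$ of $\nu_y$ in total variation.*

*Proof.* Run the procedure of Lemma 4.1 with a budget of $Ck\Lambda$ queries, which suffices under (4.3). If the budget is exceeded, return $y$. Otherwise, (4.2) gives

$$F_y(x)=(g-a)(x)+\frac\lambda2\|x-\hat x\|^2+\text{const}.$$

Let $\sigma^2=1/((n+1)\lambda)$ and $h(w)=(g-a)(\hat x+\sigma w)$. Since $2L\sigma^2=\ell$, the function $h$ satisfies (3.2). The map $w\mapsto\hat x+\sigma w$ sends $\pi_h$ to $\nu_y$, and a query to $h$ costs one query to $f$. Theorem 3.1 completes the proof. ∎

### 4.2 The Algorithm and the Complexity Guarantees

**Algorithm 4.1: The Proximal SB Sampler**

1. For $t=0,\dots,K-1$, draw $y^t\sim N(x^t,\eta I)$ and obtain $x^{t+1}$ from the routine of Proposition 4.1 at $y^t$.
2. Return $x^K$.

**Theorem 4.1.** *Let $f:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex and $(k,L,1)$-PWS, with $\kappa=L/\mu\ge1$. Let $x^0$ be within distance $R$ of its minimizer, and let $\epsilon\in(0,1/2]$. For a sufficiently large absolute constant $C$, set*

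$$\Lambda=\Big\lceil C\log\frac{kd\kappa(2+\mu R^2)}\epsilon\Big\rceil,\qquad K=1+\Big\lceil\Big(1+\frac1{\mu\eta}\Big)\Lambda\Big\rceil .$$

*Then the output of Algorithm 4.1 satisfies $\mathrm{TV}(x^K,\pi)\le\epsilon$. On every run, the number of queries is at most*

$$O(1)\,k\,\kappa\sqrt{d\,\min\{k,d\}}\;\Lambda^3 .$$

**Theorem 4.2.** *Let $f:\mathbb R^d\to\mathbb R$ be $L$-weakly convex and $(k,L,1)$-PWS. Suppose that $\pi$ satisfies the Poincaré inequality of Lemma 2.2(b), with $0<\alpha\le L$. Let $x^0$ be a random point with $\log(2+\chi^2(x^0\|\pi))\le W$, and let $\epsilon\in(0,1/2]$. For a sufficiently large absolute constant $C$, set*

$$\Lambda=\Big\lceil C\log\frac{kdL(2+W)}{\alpha\epsilon}\Big\rceil,\qquad K=\Big\lceil\Big(1+\frac1{\alpha\eta}\Big)(W+\Lambda)\Big\rceil .$$

*Then the output of Algorithm 4.1 satisfies $\mathrm{TV}(x^K,\pi)\le\epsilon$. On every run, the number of queries is at most*

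$$O(1)\,k\,\frac L\alpha\sqrt{d\,\min\{k,d\}}\;(W+\Lambda)\Lambda^2 .$$

We add three remarks. First, the guarantee is uniform in the size of the kinks. In (1.2), strong convexity and $0\le f^*\le f(0)\le d$ place the minimizer within $\sqrt{2d}$ of the origin. The cost is thus $\tilde O(\sqrt d)$ for all $M$.

Second, the exponent $3/2$ comes from a balance. For $k\le d$, learning $V$ can restart the model $k$ times, at a cost of $O(k)$ queries each. Algorithm 3.1 spreads this cost over about $k$ steps. The subspace must then serve a ball that is $\sqrt k$ times wider, which reduces the step by the same factor.

Third, $V$ is learned afresh in every outer step. The directions normal to the kinks may therefore rotate across the support of $\pi$, and no single subspace needs to contain them all.

### 4.3 The Complexity Analysis

Couple Algorithm 4.1 with the exact chain one step at a time. By Proposition 4.1, its error is at most

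$$\mathrm{TV}(x^K_{\rm exact},\pi)+\sum_{t<K}\mathbb P\big(y^t_{\rm exact}\text{ violates (4.3)}\big)+CK(r+N^2)e^{-\Lambda}. \tag{4.4}$$

It makes $O(Kkn\Lambda)$ queries, which gives both query bounds by (4.1). It remains to bound the first two terms of (4.4). All iterates below belong to the exact chain.

*Proof of Theorem 4.1.* Let $x^*$ minimize $f$. By Lemma 2.1, a draw from $\pi$ has expected distance at most $2\sqrt{d/\mu}$ from $x^*$. Lemma 2.2(a) then gives

$$\mathrm{TV}(x^K,\pi)\le e^{-\Lambda}\,\frac{\sqrt\mu R+2\sqrt d}{\sqrt{\mu\eta}},\qquad \mathbb E\|y^t-x^*\|\le R+5\sqrt{d/\mu}.$$

Since $(y-p(y))/\eta\in\partial f(p(y))$, monotonicity gives $\langle y-p(y),p(y)-x^*\rangle\ge0$. Hence $\|y-p(y)\|\le\|y-x^*\|$. By Markov's inequality, each step violates (4.3) with probability at most $\sqrt\kappa(\sqrt\mu R+5\sqrt d)e^{-\Lambda}$.

Thus (4.4) is at most $e^{-\Lambda}$ times a fixed polynomial in $k$, $d$, $\kappa$, $2+\mu R^2$ and $\Lambda$. The choice of $\Lambda$ makes it at most $\epsilon$. ∎

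*Proof of Theorem 4.2.* Lemma 2.2(b) gives $\chi^2(x^K\|\pi)\le e^{-2\Lambda}$, so the first term of (4.4) is at most $e^{-\Lambda}$.

Let $J=W+2\Lambda$. In the stationary chain, $y-x$ is Gaussian with covariance $\eta I$. Given $y$, the point $x$ has law $\nu_y$, whose potential is $\lambda$-strongly convex. Two applications of Lemma 2.1 show that, except with probability $2e^{-J}$,

$$\sqrt L\,\|y-p(y)\|\le4\sqrt{L(d+J)/\lambda}\le\sqrt{d+J}\le e^\Lambda .$$

The $\chi^2$-divergence does not increase under Markov kernels. By Cauchy–Schwarz, each step of the chain started from $x^0$ therefore violates (4.3) with probability at most $(2e^{W-J})^{1/2}\le2e^{-\Lambda}$.

Thus (4.4) is at most $e^{-\Lambda}$ times a fixed polynomial in $k$, $d$, $L/\alpha$, $2+W$ and $\Lambda$. This is at most $\epsilon$. ∎

## 5 A Lower Bound in the Number of Regions

A bound that ignores the size of the kinks must grow almost linearly with the number of regions.

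**Theorem 5.1.** *Let $k\le d$. Suppose that a randomized algorithm makes at most $Q$ queries on every run. Suppose also that it has total variation error at most $1/4$ for every $1$-strongly convex, $(k,1,0)$-PWS potential on $\mathbb R^d$ whose minimizer lies within distance $Ck$ of the origin, where $C$ is a sufficiently large absolute constant. Then*

$$Q\ge\frac{k-1}{\log_2(2k)} .$$

*Proof.* We use a standard counting argument. For $s\in\{-1,1\}^k$ and $M=6k$, let

$$f_s(x)=\tfrac12\|x\|^2+M\max_{i\le k}(-s_ix_i).$$

Assign each point to its smallest maximizing index, and let the oracle return the gradient of that piece. Then $f_s$ is $1$-strongly convex and $(k,1,0)$-PWS. Its minimizer has norm at most $M$.

Let $O_s=\{x:s_ix_i>0\text{ for all }i\le k\}$, and measure unnormalized mass relative to $N(0,I)$. Outside $O_s$, the weight $\exp(M\min_is_ix_i)$ is at most one. The set on which every $s_ix_i\ge1$ has Gaussian probability at least $e^{-2k}$. So $O_s$ has unnormalized mass at least $e^{M-2k}\ge3$, and hence probability at least $3/4$ under the target.

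The algorithm's output therefore lies in $O_s$ with probability at least $1/2$ for each $s$. Some fixed choice of its random seed succeeds on at least $2^{k-1}$ sign vectors.

At a given query point, the oracle's answer is determined by a pair $(i,s_i)$, so it takes at most $2k$ values. With the seed fixed, there are at most $(2k)^Q$ possible outputs. The sets $O_s$ are disjoint, so $(2k)^Q\ge2^{k-1}$. ∎

Taking $k=d$ shows that no bound of the form $\tilde O(\kappa\sqrt d)$ holds uniformly in both the number of regions and the size of the kinks.

## References

[1] Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465, 2025.

[2] Z. Lin and Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization. arXiv:2601.14680, 2026.

[3] Z. Lin and Z. Zhang. Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480, 2026.

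[4] Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

[5] Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

[6] J. Fan, B. Yuan and Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. *COLT*, 2023.

[7] J. M. Altschuler and S. Chewi. Faster high-accuracy log-concave sampling via algorithmic warm starts. *Journal of the ACM*, 2024.

[8] S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.

[9] J. Liang and Y. Chen. A proximal algorithm for sampling from non-smooth potentials. *Winter Simulation Conference*, 2022.

[10] W. Mou, N. Flammarion, M. J. Wainwright and P. L. Bartlett. An efficient sampling algorithm for non-smooth composite potentials. *Journal of Machine Learning Research*, 2022.

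[11] Y. Kook and S. S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. *STOC*, 2025.

[12] W. R. Gilks and P. Wild. Adaptive rejection sampling for Gibbs sampling. *Applied Statistics*, 1992.

[13] O. Zahm, T. Cui, K. Law, A. Spantini and Y. Marzouk. Certified dimension reduction in nonlinear Bayesian inverse problems. *Mathematics of Computation*, 2022.

[14] E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448, 2026.

[15] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

[16] W. Guo, B. Yuan, Y. He, J. Liang, M. Tao and Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.

[17] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## Appendix

*Proof of Lemma 2.1.* Normalize $v^*=0$ and $\Theta(0)=0$. Convexity gives $\Theta(v/2)\le\Theta(v)/2$, so

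$$\int e^{-\Theta(v)/2}\,dv\le\int e^{-\Theta(v/2)}\,dv=2^m\int e^{-\Theta(v)}\,dv .$$

That is, $\mathbb Ee^{\Theta(v)/2}\le2^m\le e^m$. Markov's inequality gives the tail bound, and Jensen's inequality gives $\mathbb E\Theta(v)\le2m$. Strong convexity gives $\Theta(v)\ge\frac\beta2\|v\|^2$, which proves the remaining claims. ∎

*Proof of Lemma 2.2.*

*Part a).* Let $\Phi$ be $\beta'$-strongly convex, and let $b$ be a vector. We first show that the laws proportional to $e^{-\Phi}$ and $e^{-\Phi+\langle b,\cdot\rangle}$ can be coupled at distance at most $\|b\|/\beta'$.

If $\nabla\Phi$ is Lipschitz, run their Langevin diffusions from a common point with a common Brownian motion. The distance $D$ between them satisfies $D'\le-\beta'D+\|b\|$ almost everywhere, so it never exceeds $\|b\|/\beta'$. A subsequential weak limit as time tends to infinity is the required coupling. For general $\Phi$, replace the convex function $\Phi-\frac{\beta'}2\|\cdot\|^2$ by its Moreau envelopes and take another weak limit.

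Now use the same Gaussian increment in both chains. Apply the claim to $\nu_y$ and $\nu_{\tilde y}$, with $\beta'=\beta+1/\eta$ and $b=(\tilde y-y)/\eta$. Each step contracts distances by the factor $1/(1+\beta\eta)$.

For the last step, use $\mathrm{TV}(N(x,\eta I),N(\tilde x,\eta I))\le\|x-\tilde x\|/\sqrt\eta$. Applying the kernel $y\mapsto\nu_y$ does not increase total variation, which proves the stated bound.

*Part b).* Let $X\sim\pi_F$ and $Y=X+\sqrt\eta\,\xi$. For bounded $\phi$, define $A\phi(x)=\mathbb E\phi(x+\sqrt\eta\,\xi)$. Then $\nabla A\phi(x)=\eta^{-1/2}\operatorname{Cov}(\xi,\phi(x+\sqrt\eta\,\xi))$. By Cauchy–Schwarz,

$$\eta\|\nabla A\phi(x)\|^2\le\operatorname{Var}(\phi(Y)\mid X=x).$$

The law of total variance and the Poincaré inequality give

$$\operatorname{Var}\phi(Y)\ge(1+\alpha\eta)\operatorname{Var}A\phi(X).$$

By density, $\|A\|^2\le1/(1+\alpha\eta)$ on mean-zero square-integrable functions. One step of the chain acts on densities relative to $\pi_F$ by the operator $AA^*$. It therefore contracts the $\chi^2$-divergence by the factor $(1+\alpha\eta)^{-2}$. ∎
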